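# A Short Convergence Proof for Zeroth-Order Policy Optimization in Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Ying proved that random search over back-pressure guarded scheduling policies finds an $\varepsilon$-stationary policy in $O(d/\varepsilon^2)$ iterations, where $d$ is the number of parameters. The hard step is uniform smoothness of the average cost, which they derive from uniform geometric mixing. We give a short proof that needs no mixing estimate. One explicit Lyapunov function bounds the cost incurred before the network empties, and one perturbation identity, used twice, turns this bound into smoothness. The assumptions and the step-size rule are unchanged, the smoothness constant is explicit, and the factor $128$ in the iteration bound becomes $52$.

## 1 Introduction

Scheduling a queueing network is an average-cost control problem with infinitely many states and an unbounded cost. Convergence proofs for local policy search usually rest on a second-order expansion of the objective that is uniform in the policy parameters. Such an expansion is not automatic here, because changing the policy at a few states changes the stationary distribution everywhere.

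Dai and Gluzman (2022) bounded the second-order remainder for nearby policies under a geometric drift condition. Wang, Zhang and Ying (2026b), henceforth WZY, obtained a uniform expansion for policies that revert to back-pressure outside a finite set, and deduced finite-time convergence of two zeroth-order algorithms. Theirs is the only earlier proof of this result that we know. It converts a quadratic drift into an exponential one and couples two copies of the chain to prove geometric mixing. It then sums the mixing estimates to control value functions, advantages and stationary distributions, and applies the performance difference lemma and the policy gradient theorem.

This paper proves the main theorem of WZY (their Theorem 2), including the smoothness lemma behind it, by stopping the chain when the network empties. We add an explicit bounded term to the quadratic Lyapunov function so that its drift is negative at *every* nonempty state, under every guarded policy. Apart from the quadratic drift, none of the steps listed above is then needed. Beyond elementary inequalities, the only result we quote is the renewal–reward theorem.

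The general tools are classical. The quadratic drift is due to Tassiulas and Ephremides (1992), and changing the exceptional set of a drift condition is a familiar device (Meyn and Tweedie, 2009). Our perturbation identity is a form of that of Schweitzer (1968). Marbach and Tsitsiklis (2001) used a recurrent state to differentiate average rewards of finite chains, and Glynn and Meyn (1996) and Rhee and Glynn (2017) based perturbation theory on Lyapunov bounds. Our descent inequality is a one-sided version of Lemma 3.5 of Bergou, Gorbunov and Richtárik (2020). Our contribution is the particular Lyapunov function and the short argument it allows.

We write $[N]=\{1,\dots,N\}$ and $[x]^+=\max\{x,0\}$. For a queue-length vector $q$, we write $|q|=\sum_i q_i$. Matrices and measures act on functions by $Pf(q)=\sum_yP(q,y)f(y)$ and $\nu f=\sum_q\nu(q)f(q)$.

## 2 Problem Formulation

This section recalls the model and policy class of WZY and introduces the stopped chain used in our proof.

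### 2.1 Multi-Class Queueing Networks

The $N$ queues are partitioned into sets $\mathcal N_1,\dots,\mathcal N_M$, one for each server. The state space is $\mathbb Z_{\ge0}^N$, and the action set is
$$\mathcal U=\Big\{u\in\{0,1\}^N:\ \sum_{i\in\mathcal N_m}u_i\le1\text{ for all }m\in[M]\Big\}.$$
Arrivals $a_i(t)\sim\mathrm{Ber}(\lambda_i)$ and potential services $s_i(t)\sim\mathrm{Ber}(\mu_i)$, with $\lambda_i,\mu_i\in(0,1)$, are independent of one another, of the past and of the current action.

The routing matrix $R\in\{0,1\}^{N\times N}$ has at most one nonzero entry in each row. A job served at $i$ moves to $j$ if $R_{ij}=1$, and departs if row $i$ is zero. Every route is assumed to end, so it visits at most $N$ queues. The dynamics are
$$q(t+1)=q(t)+a(t)+(R^\top-I)\tilde s(t),\qquad \tilde s_i(t)=\mathbb 1\{q_i(t)>0\}\,u_i(t)s_i(t).\tag{1}$$
In particular, $|q(t+1)|\le|q(t)|+N$. We denote the transition probabilities by $P(y\mid q,u)$.

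### 2.2 Average-Cost Formulation

The holding cost is $c(q)=\sum_ic_iq_i$ with $c_i\in(0,1]$. From a fixed initial state, a stationary policy $\pi$ has average cost
$$J(\pi)=\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t<n}c(q(t)).$$

### 2.3 Stability Region

**Assumption 1.** For every server $m$, $\ \sum_{i\in\mathcal N_m}\big((I-R^\top)^{-1}\lambda\big)_i/\mu_i<1$.

The traffic slackness $\delta>0$, called $\delta_c$ in WZY, is the largest number such that
$$\tilde\lambda:=(I-R^\top)^{-1}(\lambda+\delta\mathbf 1)\quad\text{satisfies}\quad\sum_{i\in\mathcal N_m}\frac{\tilde\lambda_i}{\mu_i}\le1\quad\text{for all }m.\tag{2}$$
Since $(I-R^\top)^{-1}=\sum_{n\ge0}(R^\top)^n\ge I$ entrywise, we have
$$\lambda_i+\delta\le\tilde\lambda_i\le\mu_i<1.\tag{3}$$

### 2.4 Back-Pressure Guarded Policy

The back-pressure action $u^{\rm bp}(q)$ is a fixed maximizer of $\sum_iw_i(q)u_i$ over $\mathcal U$, where
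$$w_i(q)=\mu_i\big((I-R)q\big)_i\,\mathbb 1\{q_i>0\}.$$

Let $\{\pi_\theta:\theta\in\mathbb R^d\}$ be weakly work-conserving policies, meaning that at each $q\ne0$ they almost surely schedule some nonempty queue. Fix a threshold $H\ge0$. The guarded policy $\pi_{H,\theta}$ samples from $\pi_\theta(\cdot\mid q)$ if $|q|\le H$ and plays $u^{\rm bp}(q)$ otherwise. We write $P_\theta$ for its transition matrix, and set $J(\theta)=J(\pi_{H,\theta})$ and $J^*=\inf_\theta J(\theta)$.

### 2.5 Cost Until the Network Empties

Let $\tau=\inf\{t\ge1:q(t)=0\}$. Let $Q_\theta$ be $P_\theta$ with the column of the empty state set to zero, and let $G_\theta=\sum_{n\ge0}Q_\theta^n$. For $f\ge0$,
$$G_\theta f(q)=\mathbb E\Big[\sum_{t=0}^{\tau-1}f(q(t))\ \Big|\ q(0)=q\Big].$$
Define
$$\varphi(q)=\max\{1,|q|\},\qquad z=\frac{\delta^{N+1}}2,\qquad \bar H=H+\frac{4N^2}\delta,\qquad B=\frac{4(\bar H+N)^2}{\delta\,z^{N\bar H}}.$$

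**Proposition 1.** *Suppose Assumption 1 holds. For every $\theta$, the function $G_\theta\varphi$ is finite everywhere, and*
$$G_\theta\varphi(q)\le B\qquad\text{whenever }|q|\le H+N.$$
*Moreover, $J(\theta)=\nu_\theta c<\infty$ for every initial state, where $\nu_\theta$ is the probability measure given by $\nu_\theta f=G_\theta f(0)/G_\theta\mathbf 1(0)$.*

The proof is in Appendix B.

## 3 Zeroth-Order Policy Optimization

Both algorithms are from WZY. As in their theorems, the learning rate equals the perturbation distance $\beta$. The initial parameter $\theta_0$ is given, and $v_0,v_1,\dots$ are independent and uniform on $\{-1,1\}^d$.

**Algorithm 1.** For $k=0,\dots,K-1$, set
$$\theta_{k+1}=\theta_k+\beta\,\mathbb 1\{J(\theta_k+\beta v_k)<J(\theta_k)\}\,v_k.$$

**Algorithm 2.** Fix a partition $\mathcal D_1,\dots,\mathcal D_D$ of $[d]$. Let $v_k^j$ agree with $v_k$ on $\mathcal D_j$ and vanish elsewhere. For $k=0,\dots,K-1$, set
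$$\theta_{k+1}=\theta_k+\beta\sum_{j=1}^D\mathbb 1\{J(\theta_k+\beta v_k^j)<J(\theta_k)\}\,v_k^j.$$

Each algorithm outputs $\theta_r$, where $r$ is uniform on $\{0,\dots,K-1\}$ and independent of the run.

## 4 Main Results and Proof Roadmaps

We state the results first and then outline their proofs. The appendix gives all details.

### 4.1 Main Results

We keep the regularity assumption of WZY.

**Assumption 2.** There are $L_0,L_1<\infty$ such that, for all $\theta,\theta'$ and all $|q|\le H$,
$$\sum_u\big|\pi_{\theta'}(u\mid q)-\pi_\theta(u\mid q)\big|\le L_0\|\theta'-\theta\|_2,$$
$$\sum_u\big|\pi_{\theta'}(u\mid q)-\pi_\theta(u\mid q)-\nabla_\theta\pi_\theta(u\mid q)^\top(\theta'-\theta)\big|\le\frac{L_1}2\|\theta'-\theta\|_2^2.$$

**Lemma 1.** *Under Assumptions 1 and 2, $J$ is differentiable and*
$$\big|J(\theta')-J(\theta)-\nabla J(\theta)^\top(\theta'-\theta)\big|\le\frac{L_J}2\|\theta'-\theta\|_2^2\qquad\text{for all }\theta,\theta',\tag{4}$$
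*with $L_J=2B^2L_1+8B^4L_0^2$. This constant is a function of $\delta,H,N,L_0,L_1$ alone.*

Like the constant of WZY, ours grows exponentially in $H$. The next two theorems hold under Assumptions 1 and 2 for *any* $L_J>0$ satisfying (4), so they cover both constants.

**Theorem 1 (main theorem).** *Let $\varepsilon>0$, and run Algorithm 1 with $\beta=\varepsilon/(2L_Jd)$ for $K\ge1$ iterations. Then*
$$\mathbb P\big(\|\nabla J(\theta_r)\|_2>\varepsilon\big)\le\frac{52\,L_Jd\,[J(\theta_0)-J^*]}{K\varepsilon^2}.$$
*In particular, for $\omega\in(0,1)$, the output satisfies $\|\nabla J(\theta_r)\|_2\le\varepsilon$ with probability at least $1-\omega$ whenever*
$$K\ge\frac{52\,L_Jd}{\omega\varepsilon^2}\,[J(\theta_0)-J^*].$$
*Also, $J(\theta_K)\le J(\theta_r)$ almost surely.*

This implies Theorem 2 of WZY, which has $128$ in place of $52$. Their Theorem 3 follows from the same lemmas.

**Theorem 2.** *Run Algorithm 2 with $\beta=\sqrt{[J(\theta_0)-J^*]/(L_JdK)}$. Then*
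$$\mathbb E\|\nabla J(\theta_r)\|_2\le4\sqrt3\,\sqrt{\frac{[J(\theta_0)-J^*]\,L_Jd}{K}}.$$

### 4.2 Proof Roadmaps

#### 4.2.1 Proof Roadmap of Lemma 1

Let $\ell(q)$ count the services still owed to the jobs in state $q$. At every nonempty state, $\ell$ decreases with probability at least $2z$, so $z^{\ell}$ at least doubles in expectation. Consequently,
$$V(q)=\frac{\|q\|_2^2}\delta+\frac B2\big(1-z^{\ell(q)}\big)$$
has drift at most $-|q|$ at every $q\ne0$. The first term supplies the drift at large states, and the second supplies it at small ones. This gives Proposition 1.

Comparing $G_{\theta'}$ with $G_\theta$ then yields $\nu_{\theta'}f=\nu_\theta f+\nu_{\theta'}(Tf)$ for an explicit operator $T$. Since the two policies differ only where $|q|\le H$, Proposition 1 shows that $T$ has norm $O(\|\theta'-\theta\|_2)$. Using the identity for $f=c$ and for $f=Tc$ gives (4).

#### 4.2.2 Proof Roadmap of Theorems 1 and 2

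By (4), a step of Algorithm 1 lowers the cost by at least $\beta[-\nabla J(\theta_k)^\top v_k]^+-L_J\beta^2d/2$, and it never raises the cost. We take expectations and sum over $k$. Algorithm 2 satisfies the same lower bound with twice the error term.

## 5 Conclusions

For back-pressure guarded policies, uniform smoothness follows from a first-moment bound on the cost incurred before the network empties. One Lyapunov function provides this bound for the whole policy class, and the convergence guarantees of WZY follow in full.

## Disclosure of the use of GenAI tools

An AI system produced the text and proofs of this paper.

# Appendix

## A Preliminary Lemmas

The first lemma is the standard back-pressure drift bound. Put $U(q)=\|q\|_2^2/\delta$.

**Lemma 2.** *Back-pressure schedules a nonempty queue at every $q\ne0$. If $|q|>H$, then*
$$P_\theta U(q)\le U(q)-2|q|+4N^2/\delta.$$

*Proof.* We have $w_i(q)\ge\mu_i((I-R)q)_i$, because the right side is nonpositive when $q_i=0$. By (2),
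$$\sum_iw_iu_i^{\rm bp}=\sum_m\max_{i\in\mathcal N_m}[w_i]^+\ge\sum_i\frac{\tilde\lambda_i}{\mu_i}[w_i]^+\ge\tilde\lambda^\top(I-R)q=\lambda^\top q+\delta|q|.$$
This is positive for $q\ne0$, and empty queues have weight zero, so the first claim follows.

Under back-pressure, the increment $\xi=q(t+1)-q(t)$ in (1) therefore satisfies
$$q^\top\mathbb E\xi=\lambda^\top q-\sum_iw_iu_i^{\rm bp}\le-\delta|q|.$$
Also $\|\xi\|_2\le\|a-\tilde s\|_1+\|R^\top\tilde s\|_1\le2N$. Expanding $\mathbb E\|q+\xi\|_2^2$ gives the second claim. ∎

Let $n_i\in[N]$ be the number of queues on the route starting at $i$, including $i$. Put $\ell(q)=\sum_in_iq_i\le N|q|$ and $\psi(q)=z^{\ell(q)}\in(0,1]$. The next lemma rests on the same one-slot event that WZY use to empty the network.

**Lemma 3.** *For every $\theta$ and every $q\ne0$, $\ P_\theta\psi(q)\ge2\psi(q)$.*

*Proof.* Condition on the action. It schedules some nonempty queue $i$, by weak work conservation or by Lemma 2. By (3), the event that nothing arrives and $s_i=1$ has probability
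$$\mu_i\prod_j(1-\lambda_j)\ge\delta^{N+1}=2z.$$
Each completed service lowers $\ell$ by one, so on this event $\psi$ is multiplied by at least $1/z$. On the complement, $\psi$ remains nonnegative. ∎

The last lemma is Khintchine's inequality, with its usual fourth-moment proof.

**Lemma 4.** *If $g\in\mathbb R^d$ and $v$ is uniform on $\{-1,1\}^d$, then $\mathbb E[-g^\top v]^+\ge\|g\|_2/(2\sqrt3)$.*

*Proof.* We may assume $\|g\|_2=1$. Then $Z=g^\top v$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4=3-2\sum_ig_i^4\le3$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives $\mathbb E|Z|\ge1/\sqrt3$. By symmetry, $\mathbb E[-Z]^+=\mathbb E|Z|/2$. ∎

## B Proof of Proposition 1

**Drift.** Let $V=U+\frac B2(1-\psi)\ge0$. We claim that
$$\varphi(q)+P_\theta V(q)\le V(q)\qquad\text{for all }q\ne0.\tag{5}$$
By Lemma 3, it suffices to show that
$$|q|+P_\theta U(q)-U(q)\le\tfrac B2\,\psi(q).$$
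If $|q|>\bar H$, the left side is at most $-|q|+4N^2/\delta\le0$ by Lemma 2. If $|q|\le\bar H$, the left side is at most
$$\bar H+\frac{(\bar H+N)^2}\delta\le\frac{2(\bar H+N)^2}\delta=\frac B2\,z^{N\bar H}\le\frac B2\,\psi(q).$$
This proves (5).

**Cost until emptying.** We have $Q_\theta\le P_\theta$ entrywise, and $Q_\theta f$ does not depend on $f(0)$. Hence (5) and induction on $n$ give $\sum_{t<n}Q_\theta^t\varphi(q)\le V(q)$ for all $q\ne0$. It follows that
$$G_\theta\varphi(q)\le V(q)\le\frac{|q|^2}\delta+\frac B2\quad(q\ne0),\qquad G_\theta\varphi(0)=1+Q_\theta G_\theta\varphi(0)\le1+\frac{N^2}\delta+\frac B2.$$
Since $1+(H+N)^2/\delta\le B/2$, we obtain $G_\theta\varphi(q)\le B$ for $|q|\le H+N$.

**Average cost.** We use the renewal–reward theorem (Ross, 1996, Section 3.6) in the following form. Suppose a process with nonnegative costs splits into independent cycles, identically distributed from the second onward, each with finite mean length and finite mean cost. Then the expected cost per slot converges to the mean cost of the second cycle divided by its mean length.

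Cut the chain at its visits to $0$. The strong Markov property gives the independence and the common distribution. The means are finite because $\mathbf 1\le\varphi$ and $c\le\varphi$. Hence $J(\theta)=G_\theta c(0)/G_\theta\mathbf 1(0)=\nu_\theta c$. ∎

## C Proof of Lemma 1

Write $Q,G,\nu$ for the objects at $\theta$, and $Q',G',\nu'$ for those at $\theta'$. Let $\Delta=\theta'-\theta$ and $\|f\|_\varphi=\sup_q|f(q)|/\varphi(q)$.

**The perturbation operator.** For $\|f\|_\varphi<\infty$, define
$$\bar f=f-\nu f,\qquad h_f=G\bar f,\qquad Tf=(Q'-Q)h_f.$$
The definition of $\nu$ gives $h_f(0)=0$. The two policies agree where $|q|>H$, so
$$Tf(q)=\mathbb 1\{|q|\le H\}\sum_u\big(\pi_{\theta'}(u\mid q)-\pi_\theta(u\mid q)\big)A_f(q,u),\tag{6}$$
where $A_f(q,u)=\sum_yP(y\mid q,u)h_f(y)$.

Proposition 1 and $G\mathbf 1(0)\ge1$ give $|\nu f|\le B\|f\|_\varphi$, so $\|\bar f\|_\varphi\le2B\|f\|_\varphi$. One step from $|q|\le H$ ends in $|y|\le H+N$, where $G\varphi\le B$. Therefore
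$$|A_f(q,u)|\le2B^2\|f\|_\varphi\qquad\text{for }|q|\le H,\ u\in\mathcal U.\tag{7}$$
By (6), (7) and the first inequality of Assumption 2,
$$\|Tf\|_\varphi\le\|Tf\|_\infty\le2B^2L_0\|\Delta\|_2\,\|f\|_\varphi.\tag{8}$$

**The identity.** Each row of $Q$ and $Q'$ has finitely many nonzero entries, and telescoping gives
$$(Q')^n-Q^n=\sum_{i+j=n-1}(Q')^i(Q'-Q)Q^j.$$
Applying this to $\bar f$ and summing over $n$ yields
$$G'\bar f-h_f=G'(Tf).$$
The double series converges absolutely. Indeed, with entrywise absolute values, the function $|Q'-Q|\,G|\bar f|$ is finite and finitely supported, and $G'\mathbf 1$ is finite. Evaluating at $0$ and dividing by $G'\mathbf 1(0)$, we obtain
$$\nu'f=\nu f+\nu'(Tf).\tag{9}$$

**The expansion.** Using (9) for $f=c$ and then for $f=Tc$ gives
$$J(\theta')-J(\theta)=\nu(Tc)+\nu'(T^2c).$$
Since $\|c\|_\varphi\le1$, two applications of (8) show that $|\nu'(T^2c)|\le4B^4L_0^2\|\Delta\|_2^2$. Now let
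$$g=\sum_{|q|\le H}\nu(q)\sum_uA_c(q,u)\,\nabla_\theta\pi_\theta(u\mid q).$$
By (6), (7) and the second inequality of Assumption 2, $|\nu(Tc)-g^\top\Delta|\le B^2L_1\|\Delta\|_2^2$. Hence
$$|J(\theta')-J(\theta)-g^\top\Delta|\le\big(B^2L_1+4B^4L_0^2\big)\|\Delta\|_2^2.$$
The vector $g$ does not depend on $\theta'$. Thus $J$ is differentiable at $\theta$ with gradient $g$, and (4) holds. ∎

## D Proof of Theorem 1

Let $g_k=\nabla J(\theta_k)$. We have $\|v_k\|_2^2=d$ and $L_J\beta d/2=\varepsilon/4$, so the update rule and (4) give
$$J(\theta_k)-J(\theta_{k+1})=\big[J(\theta_k)-J(\theta_k+\beta v_k)\big]^+\ge\beta\Big([-g_k^\top v_k]^+-\frac\varepsilon4\Big).$$
The left side is always nonnegative, which proves $J(\theta_K)\le J(\theta_r)$.

If $\|g_k\|_2>\varepsilon$, Lemma 4 shows that the conditional expectation of the left side given $\theta_k$ is at least
$$\beta\varepsilon\Big(\frac1{2\sqrt3}-\frac14\Big)\ge\frac{\beta\varepsilon}{26}=\frac{\varepsilon^2}{52L_Jd}.$$
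Taking expectations and summing over $k$, we find
$$J(\theta_0)-J^*\ge\frac{\varepsilon^2}{52L_Jd}\sum_{k=0}^{K-1}\mathbb P(\|g_k\|_2>\varepsilon)=\frac{K\varepsilon^2}{52L_Jd}\,\mathbb P(\|g_r\|_2>\varepsilon).$$
Rearranging gives the theorem. ∎

**Remark.** This proof bypasses Theorem 1 of WZY, a one-step probability bound. That bound still follows from Lemma 1 by their Paley–Zygmund argument. For $Z$ as in the proof of Lemma 4, Cauchy–Schwarz gives
$$\tfrac7{16}\le\mathbb E\big[Z^2\,\mathbb 1\{|Z|\ge\tfrac34\}\big]\le\sqrt{3\,\mathbb P(|Z|\ge\tfrac34)},$$
so $\mathbb P(Z\le-\frac34)\ge\frac{49}{1536}>\frac1{32}$. If $\beta>0$ and $\|g_k\|_2\ge2\beta L_Jd$, then (4) shows that $J(\theta_k+\beta v_k)\le J(\theta_k)-\beta^2L_Jd$ with conditional probability at least $1/32$.

## E Proof of Theorem 2

We follow the outline of WZY and prove directly the block estimate that they quote from Wang, Zhang and Ying (2026a). If $J(\theta_0)=J^*$, then $\beta=0$ and every iterate equals the minimizer $\theta_0$, where the gradient vanishes. So assume $\beta>0$.

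Fix $k$, and put
$$g_k=\nabla J(\theta_k),\qquad Z_j=g_k^\top v_k^j,\qquad\eta_j=L_J\beta|\mathcal D_j|/2.$$
Let $O_j$ indicate that block $j$ is accepted. By (4), $O_j=1$ implies $Z_j\le\eta_j$, and $O_j=0$ implies $Z_j\ge-\eta_j$. In both cases $O_jZ_j\le\eta_j-[-Z_j]^+$.

We also have $\|\theta_{k+1}-\theta_k\|_2^2\le\beta^2d$ and $\sum_j[-Z_j]^+\ge[-g_k^\top v_k]^+$. Another use of (4) therefore gives
$$J(\theta_{k+1})-J(\theta_k)\le\beta\sum_jO_jZ_j+\frac{L_J\beta^2d}2\le-\beta[-g_k^\top v_k]^++L_J\beta^2d.$$
Taking expectations, applying Lemma 4 and summing over $k$, we obtain
$$\mathbb E\|g_r\|_2\le2\sqrt3\Big(\frac{J(\theta_0)-J^*}{\beta K}+L_J\beta d\Big)=4\sqrt3\,\sqrt{\frac{[J(\theta_0)-J^*]\,L_Jd}K}.$$
This is the claimed bound. ∎
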